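\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.4in]{geometry}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bmeta}{\bm{\eta}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\title[Anti-Symmetric Functions from One Vandermonde Polynomial]{Exact Representation of Totally Anti-Symmetric Functions from One Vandermonde Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen and Lu proved that every continuous anti-symmetric function of $n$ particles in a compact subset of $\bR^d$ is a continuous odd function of polynomially many fixed anti-symmetric basis functions. We give a short, self-contained proof. The odd function is obtained directly from its graph, and the basis functions are the coefficients of a single Vandermonde polynomial over $\bR[t]$. No separation theorem for symmetric functions and no choice of projection directions is needed. The same polynomial exhibits the singular locus of the basis, and a linear projection reduces the number of basis functions to at most $2nd+1$.
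\end{abstract}

\maketitle

\section{Introduction}

Fix $d,n\geq 1$ and $\Omega\subseteq\bR^d$. For a configuration $\bfx=(\bfx_1,\dots,\bfx_n)\in\Omega^n$ and a permutation $\sigma\in S_n$ of sign $(-1)^\sigma$, write $\sigma\bfx=(\bfx_{\sigma(1)},\dots,\bfx_{\sigma(n)})$. A scalar- or vector-valued map $F$ on $\Omega^n$ is called (totally) anti-symmetric when
\begin{equation}\label{eq:antisym}
    F(\sigma\bfx)=(-1)^\sigma F(\bfx),\quad\forall~\bfx\in\Omega^n,\ \sigma\in S_n.
\end{equation}
We call $\bfx$ a \emph{collision} if $\bfx_i=\bfx_j$ for some $i\neq j$. A collision is fixed by a transposition, so every anti-symmetric map vanishes there.

Wavefunctions of identical fermions obey \eqref{eq:antisym}, and they are traditionally built from determinants. One generalized determinant suffices if discontinuous entries are allowed \cite{Hutter}, whereas exponentially many are needed in general in the polynomial setting \cite{HLL}. Chen and Lu \cite{CL} took another route. Their main theorem writes every continuous anti-symmetric $f$ on a compact domain as $g\circ\bmeta$, where $g$ is continuous and odd and $\bmeta$ is any anti-symmetric map that detects collisions and separates the remaining orbits. They then construct such a map with polynomially many components. The construction uses a family of directions in general position, a counting lemma for these directions, one Vandermonde determinant per direction, and a symmetric map separating all orbits, which is imported from \cite{CCL,WYLWL,DG}.

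Subsequent work has reduced the number of directions \cite{Ye,DLS} or changed the ansatz. Ye et al.\ \cite{Ye} use a sum of $nd+1$ anti-symmetric functions with continuous symmetric coefficients. Fu \cite{Fu1} lets $g$ depend on both symmetric and anti-symmetric features. Dym, Lu and Mizrachi \cite{DLM} use $2nd+1$ bi-Lipschitz invariants of the alternating group. Approximate representations with few determinants are studied in \cite{Fu2,CR}. Like \cite{CL}, the constructions of features in \cite{Fu1,DLM} take an orbit-separation theorem as an input.

This note proves both the theorem of Chen and Lu and the existence of a small basis from first principles, in one paragraph each. For the theorem, we append $f$ to $\bmeta$ and observe that the image of the resulting map is the graph of $g$. For the basis, which is where most of the work is saved, we regard each particle as a polynomial in a variable $t$. Since $\bR[t]$ has no zero divisors, a Vandermonde product then behaves in every dimension as it does on the line: it vanishes only at collisions, and with one extra variable it has the particles as its roots. The resulting basis is explicit and has $O(n^3d)$ elements.

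\section{Results}

\subsection{Representation theorem}

The hypotheses on the basis are those of \cite{CL}.

\begin{assumption}\label{asp:eta}
    The map $\bmeta:\Omega^n\to\bR^m$ has the following properties.
    \begin{itemize}
        \item[(i)] It is continuous and anti-symmetric.
        \item[(ii)] Its zeros are exactly the collisions.
        \item[(iii)] Whenever $\bmeta(\bfx)=\bmeta(\bfx')\neq 0$, we have $\bfx'=\sigma\bfx$ for some $\sigma\in S_n$.
    \end{itemize}
\end{assumption}

\begin{theorem}[Chen and Lu {\cite[Theorem 1]{CL}}]\label{thm:main}
    Suppose that $\Omega\subset\bR^d$ is compact, that $\bmeta$ satisfies Assumption~\ref{asp:eta}, and that $f:\Omega^n\to\bR$ is continuous and anti-symmetric. Then exactly one function $g$ on $\bmeta(\Omega^n)\subset\bR^m$ satisfies $f=g\circ\bmeta$. This function is continuous, and it is odd if $n\geq 2$.
\end{theorem}

\begin{proof}
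    The map $F=(\bmeta,f)$ is continuous and anti-symmetric. The identity $f=g\circ\bmeta$ says precisely that the graph of $g$ is the compact set
    \begin{equation*}
        \Gamma=F(\Omega^n)\subset\bR^m\times\bR.
    \end{equation*}
    To see that $\Gamma$ is a graph, let $\bmeta(\bfx)=\bmeta(\bfx')=\bfy$. If $\bfy=0$, then $F(\bfx)=0=F(\bfx')$ by (ii). Otherwise $F(\bfx')=\pm F(\bfx)$ by (iii), and $\bfy\neq-\bfy$ rules out the minus sign. So $g$ exists and is unique. It is continuous because its graph is compact: if $\bfy_k\to\bfy$ in $\bmeta(\Omega^n)$, the sequence $(\bfy_k,g(\bfy_k))$ in $\Gamma$ can accumulate only at $(\bfy,g(\bfy))$. For $n\geq2$, exchanging two particles gives $\Gamma=-\Gamma$, so $g$ is odd.
\end{proof}

\begin{remark}
    In \cite{CL} oddness is stated for $n\geq1$, but the proof uses an odd permutation, and the case $n=1$ has to be excluded. For $n=1$, $\Omega=\{-1,1\}$, $\bmeta(x)=x$ and $f\equiv1$, all hypotheses hold and $g\equiv 1$.
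\end{remark}

This proof rests on the same two facts as the one in \cite{CL} and its symmetric predecessors \cite{CCL,DG}, namely compactness and the constancy of $f$ on the fibers of $\bmeta$. The gain at this stage is one of economy: $\bmeta$ and $f$ are handled as one map, and all four conclusions are read off from one set.

\subsection{Validating Assumption~\ref{asp:eta}}

Identify each particle $\bfx_i=(x_{i,1},\dots,x_{i,d})$ with the polynomial
\begin{equation*}
    \bfx_i(t)=x_{i,1}+x_{i,2}\,t+\dots+x_{i,d}\,t^{d-1}\in\bR[t],
\end{equation*}
and form the Vandermonde product of $\bfx_1(t),\dots,\bfx_n(t)$ and a further variable $s$:
\begin{equation}\label{eq:V}
    V_\bfx(s)=\prod_{1\leq i<j\leq n}\bigl(\bfx_j(t)-\bfx_i(t)\bigr)\cdot\prod_{i=1}^n\bigl(s-\bfx_i(t)\bigr)\in\bR[t][s].
\end{equation}
Let $\bmeta(\bfx)$ be the list of real coefficients of $V_\bfx$ as a polynomial in $s$ and $t$. The coefficient of $s^{n-k}$ has degree at most $(d-1)\bigl(\binom n2+k\bigr)$ in $t$, so we take this list to have length
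\begin{equation}\label{eq:m}
    m=\sum_{k=0}^n\Bigl(1+(d-1)\bigl(\tbinom n2+k\bigr)\Bigr)=(n+1)\Bigl(1+\frac{(d-1)n^2}{2}\Bigr).
\end{equation}

\begin{proposition}\label{prop:basis}
    This map $\bmeta$ satisfies Assumption~\ref{asp:eta} for $\Omega=\bR^d$, and hence for every $\Omega\subseteq\bR^d$.
\end{proposition}

\begin{proof}
    The entries of $\bmeta$ are polynomials in $\bfx$. A permutation $\sigma$ multiplies the first product in \eqref{eq:V} by $(-1)^\sigma$ and leaves the second unchanged, which gives (i). Since $\bR[t][s]$ has no zero divisors, $V_\bfx=0$ exactly when some $\bfx_j(t)-\bfx_i(t)$ with $i<j$ is zero, which gives (ii). If $V_\bfx\neq0$, then for the same reason its roots in $\bR[t]$ are exactly the $n$ distinct polynomials $\bfx_1(t),\dots,\bfx_n(t)$. Thus $V_\bfx$ determines the particles up to order, which gives (iii).
\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:basis} together give the exact and efficient representation of \cite{CL}, with one polynomial map $\bmeta$ serving every compact $\Omega$ and every $f$. Nothing below is needed for that conclusion.

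\begin{remark}
    Each factor of \eqref{eq:V} has a precedent. Setting $t$ equal to a real number in the first product gives the projected Vandermonde determinant of \cite{CL} in the direction $(1,t,\dots,t^{d-1})$. Encoding a vector as a polynomial and separating orbits by the coefficients of a product is a known device in invariant theory; see \cite[Theorem 3.1]{Kemper} and the cheap polarization of \cite{DKW}. What we add is the observation that the single product \eqref{eq:V}, with $t$ kept as an indeterminate, meets all of Assumption~\ref{asp:eta} at once.
\end{remark}

The basis in \cite{CL} has $pq$ elements, where $p=\binom n2(d-1)+1$ and $q$ is the number of separating symmetric functions, for instance $q=2nd+2$ by \cite{DG}. For $n\geq2$ we have $n^2/2\leq2\binom n2$, so \eqref{eq:m} is at most $(2n+2)p\leq(2nd+2)p$. The later choices of $p$ in \cite{Ye,DLS} bring $pq$ down to $O(n^2d^2)$. If one gives up explicitness, our count can be brought below this as well, by the projection argument familiar from Whitney's embedding theorem. Generic projections lead to the same number $2nd+1$ for invariant features in \cite{DG,DLM}.

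\begin{proposition}\label{prop:reduce}
    For $\Omega=\bR^d$, some list of at most $2nd+1$ linear combinations of the coefficients of \eqref{eq:V} satisfies Assumption~\ref{asp:eta}.
\end{proposition}

\begin{proof}
    For $n=1$, \eqref{eq:m} equals $d+1$, so let $n\geq2$. It suffices to remove one component, by a linear map, from any polynomial $\bmeta$ that satisfies Assumption~\ref{asp:eta} with $m>2nd+1$. The image of
    \begin{equation*}
        \bR^{2nd+1}\to\bR^m,\quad(\lambda,\bfx,\bfx')\mapsto\lambda\bigl(\bmeta(\bfx)-\bmeta(\bfx')\bigr),
    \end{equation*}
    has measure zero, as it does for any $C^1$ map into a Euclidean space of higher dimension. Choose $\bfu$ outside this image and a linear map $L:\bR^m\to\bR^{m-1}$ with kernel $\bR\bfu$. No difference $\bmeta(\bfx)-\bmeta(\bfx')$ is a nonzero multiple of $\bfu$, so $L$ is injective on the range of $\bmeta$. This range contains $0$. Therefore $L\bmeta$ has the same fibers and the same zeros as $\bmeta$, and it inherits (i)--(iii).
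\end{proof}

\subsection{Singular locus of the basis functions}

Chen and Lu also show that the Jacobian of their polynomial basis loses rank exactly at collisions, using a rank theorem for multisymmetric polynomials from \cite{CCL}. For the basis \eqref{eq:V}, the corresponding statement holds because a simple root cannot move to first order unless the coefficients do.

\begin{proposition}\label{prop:singular}
    For the map $\bmeta$ of Proposition~\ref{prop:basis}, the Jacobian $J\bmeta(\bfx)$ has rank $nd$ if and only if $\bfx$ is not a collision.
\end{proposition}

\begin{proof}
    If $\bfx_i=\bfx_j$ with $i\neq j$, then $\bmeta$ stays zero when these two particles are translated together, so $J\bmeta(\bfx)$ has a nonzero kernel. Now let $\bfx$ not be a collision, and let $J\bmeta(\bfx)\bfv=0$ with $\bfv=(\bfv_1,\dots,\bfv_n)$. For each $i$, differentiate the identity
    \begin{equation*}
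        V_{\bfx+\epsilon\bfv}\bigl(\bfx_i(t)+\epsilon\bfv_i(t)\bigr)=0
    \end{equation*}
    at $\epsilon=0$. The coefficients of $V_{\bfx+\epsilon\bfv}$ have derivative zero there, which leaves
    \begin{equation*}
        (\partial_sV_\bfx)\bigl(\bfx_i(t)\bigr)\cdot\bfv_i(t)=0\quad\text{in }\bR[t].
    \end{equation*}
    The first factor is a product of differences of distinct particles, so it is nonzero. Hence $\bfv_i=0$ for every $i$.
\end{proof}

\end{document}
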